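# Private linear programming with margins chosen in hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private solver that may never violate a private constraint has to leave a safety margin in that constraint. Existing solvers fix these margins before seeing the data. We give a mechanism that, on every database and with probability 1, does as well as the best allocation of margins for that database, up to a constant factor in the margins. Its loss is governed by the 2/3-quasi-norm of the program's shadow prices, with no dependence on the dimension or on a condition number. We prove that this loss is optimal up to a universal constant wherever the prices are locally stable. A second mechanism competes, for every constraint matrix and up to one logarithmic factor, with every margin vector that any private mechanism could guarantee.

## 1 Introduction

Linear programs (LPs) are often used to allocate resources, and the supplies and demands in them often come from personal records. The constraints of such a program are rarely equally important. Tightening one may be expensive while tightening another costs nothing. The rate at which the objective suffers is the constraint's *shadow price*.

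Take the hospital example of Muñoz, Syed, Vassilvitskii and Vitercik [14], where drugs are shipped to branches with private patient counts. A private plan has to over-supply. It should spend its privacy budget on accurate counts for the branches that are costly to serve and use rough counts elsewhere. But which branches are costly depends on which pharmacies run out, and so on the private data.

The mechanism of [14] tightens all $m$ constraints by independent truncated Laplace noise. If one person can move each right-hand side by 1, then $(\epsilon,\delta)$-differential privacy (DP) calls for margins of order $mL/\epsilon$, where $L=\ln(2/\delta)$. Their main theorem converts the margins into an error bound through a condition number $\gamma(\mathbf A)$ of Li [12]. The full version [15] treats $\ell_1$-sensitivity, which can be as large as $m$ here, and proves a lower bound in that model for diagonal matrices. Benvenuti et al. [2] extend the approach to private matrices and objectives. The bounded noise of Dagan and Kur [4] reduces the margins to $O(\sqrt{mL}/\epsilon)$ unless $\delta$ is extremely small; see also [10]. Hsu et al. [11] and Ene et al. [8] allow violations. The always-feasible mechanisms in this list all use noise scales that ignore the data. We ask whether a private mechanism can match the margins one would have chosen after seeing the data.

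**Our contributions.** We study the problem of [14],
$$\max_{x\in\mathbb R^n}\{c^\top x:\mathbf Ax\le b(D)\}.\tag{1}$$
Let $f(z)$ be the optimal value with right-hand side $z$. Call a margin vector $t\in\mathbb R^m$ *affordable* if
$$\min_i t_i\ge L/\epsilon\qquad\text{and}\qquad \sum_i t_i^{-2}\le \epsilon^2/L .\tag{2}$$
Our mechanism always satisfies the constraints, and its objective value is at least $f(b(D)-Ct)$ for *all* affordable $t$ at once, where $C$ is a universal constant (Theorem 4.2). The earlier guarantees correspond to a single vector $t$ with equal entries.

If the shadow prices $y$ are stable near $b(D)$, the resulting loss is $O(\Phi(y))$, where
$$\Phi(y)=\frac{\sqrt L\,\|y\|_{2/3}+L\,\|y\|_1}{\epsilon},\qquad \|y\|_{2/3}=\Big(\sum_i y_i^{2/3}\Big)^{3/2}.$$
Every private, always-feasible mechanism loses $\Omega(\Phi(y))$ somewhere near such an instance (Theorem 5.1). When the prices are sparse or decay quickly, we gain a factor of order $m$ over [14], and of order $\sqrt{m/L}$ over [14] run with the noise of [4].

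At the cost of a factor $O(\ln(m/\delta))$, the sum in (2) need only range over linearly independent sets of rows (Theorem 4.4). For every matrix, this weaker condition is necessary up to a constant (Theorem 5.2).

Several ingredients are borrowed. Tightening, clamping and re-solving is the template of [14]. Unequal noise scales are familiar from mean estimation [1, 16]. Our privacy accounting is a non-sequential relative of the Rényi filter of Feldman and Zrnic [9], built on Rényi DP [13]. It uses stopping sets [20] and the locality of LP-type problems [17]. Our lower bound combines fingerprinting [3] with group privacy, following Steinke and Ullman [19]. The new step is a convex program that selects the margins and whose solution provably depends on few accurate measurements.

## 2 Differential privacy definition

Write $D\sim D'$ for databases that differ in one record. A mechanism with output $x(D)$ is $(\epsilon,\delta)$-DP [6] if $\Pr[x(D)\in V]\le e^\epsilon\Pr[x(D')\in V]+\delta$ for all $D\sim D'$ and all measurable $V$. We take $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, so $L>1$.

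We assume $\|b(D)-b(D')\|_\infty\le1$ for neighbors. For sensitivity $\Delta$, multiply every margin and loss by $\Delta$. Throughout,
$$\alpha=400L/\epsilon,\qquad R=(L+\sqrt{mL})/\epsilon,\qquad C=2^{17}.$$
We have not optimized constants.

## 3 Single-dimensional linear programs

For the LP $\max\{x:x\le b(D)\}$, a feasible answer is $b(D)-\eta$ with $\eta\ge0$. We need such answers at many scales $j=0,1,\dots$, with a privacy cost that drops by a factor of 4 whenever the scale doubles. Truncated Laplace noise is unsuitable, because each use spends part of $\delta$ at the ends of its support.

We instead use a density that tapers toward its ends, and we randomize the location of the ends. A shared random radius also underlies the $\ell_\infty$ mechanism of [19]. Let $r=16\alpha$, $\tau=4r$ and $\tau_j=2^j\tau$. For $h\ge r$ define the probability density
$$q_h(u)=\frac{(h+r-|u|)^2}{Z_h}\,\mathbf 1\{|u|\le h\}.$$
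Draw a secret integer $k\in\{0,\dots,k_{\max}\}$, where $k_{\max}=\lceil 2L/\epsilon\rceil<r$, with probability $\pi_k\propto e^{-\epsilon k/2}$. *Noise at scale $j$* is $\eta=\frac32\tau_j+u$ with $u\sim q_{2^jr+k}$. Since $|u|<\tau_j/2$, we have the following.

**Fact 3.1.** *Noise at scale $j$ lies in $(\tau_j,2\tau_j)$.*

To hide a change in the data, we compare $k$ with $k+1$. Appendix B proves the next lemma.

**Lemma 3.2.** *If $h\ge r$ and $|d|\le1$, then $\int_{-h}^h q_h(u)^{1+\alpha}q_{h+1}(u-d)^{-\alpha}\,du\le e^{r^2/h^2}$. At scale $j$ this is at most $\exp(4^{-j})$.*

*Proof sketch.* The wider support contains the narrower one. The log-likelihood ratio is $O(1/r)$ everywhere and has second moment $O(1/h^2)$, so a second-order expansion suffices. □

## 4 Multi-dimensional linear programs

Let $a_i^\top$ be the rows of $\mathbf A$. We assume that (1) is bounded, so the dual region $Y=\{y\ge0:\mathbf A^\top y=c\}$ is nonempty. Then $f(z)=\inf_{y\in Y}y^\top z$, with value $-\infty$ for infeasible $z$. We keep the assumption of [14].

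**Assumption 4.1.** *Some point satisfies $\mathbf Ax\le b(D)$ for every database $D$.*

With $b_i^*=\inf_Db(D)_i$, that point satisfies $\mathbf Ax\le b^*$. Zero rows are never violated, so we delete them.

Let $J$ be the least nonnegative integer with $4^J\ge m/L$. On input $b=b(D)$ the mechanism takes three steps.

1. Draw one $k$ as in Section 3. Given $k$, draw independent noise $\eta_{ij}$ at scale $j$ for all $i\le m$ and $0\le j\le J$. Set $\ell_{ij}=b_i-\eta_{ij}$. By Fact 3.1, $\ell_{iJ}<\dots<\ell_{i0}<b_i$.

2. Find the best point $z(\ell)$ of the polytope
$$\mathcal P(\ell)=\Big\{z:\ \ell_{iJ}\le z_i\le\ell_{i0}\ \ \forall i,\qquad \sum_{j=0}^J\frac{4^{-j}}{\tau_j}\sum_{i=1}^m(z_i-\ell_{ij})_+\le L\Big\}.\tag{3}$$

3. Set $\bar b=\max\{z(\ell),b^*\}$ coordinatewise. Release a maximizer $x(D)$ of $c^\top x$ subject to $\mathbf Ax\le\bar b$, chosen by a fixed rule.

The polytope is nonempty, since it contains $(\ell_{iJ})_i$. "Best" means maximizing $f$, with the following convention for ties and infeasibility. Let $g(z)$ be the least $u\ge0$ with $f(z+u\mathbf 1)>-\infty$. The best point lexicographically minimizes
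$$\big(g(z),\ -f(z+g(z)\mathbf 1),\ z_1,\dots,z_m\big).\tag{4}$$
It can be found by solving $m+2$ LPs of polynomial size.

**Theorem 4.2.** *Under Assumption 4.1, the mechanism is $(\epsilon,\delta)$-DP. With probability 1, $\mathbf Ax(D)\le b$ and:*

*(a) $c^\top x(D)\ge f(b-Ct)$ for every affordable $t$;*

*(b) $f(b)-c^\top x(D)\le\sup_{y\in Y}\big[\,2C\,\Phi(y)-(y^\top b-f(b))\,\big]$;*

*(c) $\|b-\bar b\|_\infty\le CR$.*

*Proof sketch.* Releasing all of $\ell$ would not be private. However, $z(\ell)$ is determined by the entries $\ell_{ij}\le z_i$ together with the next entry above $z_i$ in each row. The budget in (3) forces $\sum4^{-j}=O(L)$ over these entries. Their values also certify that no other entry matters, which lets us apply Lemma 3.2 to them alone. For (a), the polytope contains a point dominating $b-Ct$. Part (b) is the dual form of (a). The full proof is in Appendix C. □

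In (b), a price vector counts only to the extent that it is nearly optimal for the actual data. The next corollary, also proved in Appendix C, is a simpler local statement.

**Corollary 4.3.** *If every right-hand side in $b-[0,2CR]^m$ has an optimal dual solution $y\le w$, then $f(b)-c^\top x(D)\le2C\,\Phi(w)$ with probability 1.*

We now compare with [14, Theorem 4.2], which bounds the $\nu$-distance from $x(D)$ to an optimal solution by $\gamma_{p,\nu}(\mathbf A)\|b-\bar b\|_p$. Here $\gamma_{p,\nu}(\mathbf A)$ is the largest $\|u\|_{p^*}$ among vectors $u$ with $\|\mathbf A^\top u\|_{\nu^*}=1$ that are supported on independent rows. That bound uses only that $x(D)$ is optimal for $\bar b$. It therefore holds for our mechanism too, and (c) supplies the margin $O(R)$ in place of $O(mL/\epsilon)$.

The larger gain comes from (a). If $y$ is a vertex of $Y$ with $s$ nonzero entries, Hölder's inequality gives
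$$\Phi(y)\le\frac{L+\sqrt{sL}}{\epsilon}\,\|y\|_1\le\frac{L+\sqrt{sL}}{\epsilon}\,s^{1/p}\,\gamma_{p,\nu}(\mathbf A)\,\|c\|_{\nu^*},$$
and both inequalities can be far from tight. Appendix A gives an LP on which no fixed choice of margins is competitive.

Privacy, (a) and (c) use only that $f$ is concave, nondecreasing and upper semicontinuous, and finite on a nonempty closed domain. They therefore extend to $\max\{\varphi(x):x\in X,\ \psi_i(x)\le b(D)_i\}$, where $X$ is a public compact convex set, $\varphi$ is concave, the $\psi_i$ are convex, and all are continuous.

Condition (2) charges for redundant constraints. Call $t$ *$\mathbf A$-affordable* if $\min_it_i\ge L/\epsilon$ and $\sum_{i\in I}t_i^{-2}\le\epsilon^2/L$ for every set $I$ of linearly independent rows. Let $\Lambda=\ln(16m(J+1)/\delta)=O(\ln(m/\delta))$. Appendix C.1 proves the following.

**Theorem 4.4.** *Under Assumption 4.1, there is an $(\epsilon,\delta)$-DP mechanism such that, with probability 1, $\mathbf Ax(D)\le b$ and $c^\top x(D)\ge f(b-C\Lambda t)$ for every $\mathbf A$-affordable $t$.*

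## 5 Lower bounds

Our lower bounds are in the scalar-private model of [11], where the input is the vector $b$. Fix a box $\mathcal B=b^0+[-R,R]^m$. Call a mechanism *safe on $\mathcal B$* if it satisfies $\mathbf Ax\le b$ almost surely for all $b\in\mathcal B$, and is $(\epsilon,\delta)$-DP for inputs in $\mathcal B$ at $\ell_\infty$-distance at most 1. It may be designed with knowledge of $\mathbf A$, $c$ and $b^0$. Both theorems below are proved in Appendix D.

**Theorem 5.1.** *Let $\delta\le\epsilon^2/100$. Suppose every $b\in\mathcal B$ has an optimal dual solution $y\ge w$, where $w\ge0$ is fixed. Then every mechanism that is safe on $\mathcal B$ has*
$$\sup_{b\in\mathcal B}\ \mathbb E\big[f(b)-c^\top x\big]\ge\Phi(w)/4096 .$$

Suppose that one price vector $y$ is optimal throughout distance $(2C+1)R$ of $b^0$. Corollary 4.3 and Theorem 5.1 then show that the minimax loss on $\mathcal B$ is $\Theta(\Phi(y))$, and our mechanism attains it without knowing $b^0$. The same holds if each price varies by at most a constant factor. Any LP with a unique dual optimum meets the hypothesis once its right-hand side is scaled up enough.

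The second result needs no stability. Call $t\ge0$ *attainable for $\mathbf A$* if, for every $c$ with $Y\ne\emptyset$ and every box $\mathcal B$ of feasible right-hand sides, some safe mechanism has $\mathbb E[c^\top x]\ge f(b-t)$ throughout $\mathcal B$.

**Theorem 5.2.** *Let $\delta\le\epsilon^2/100$. If $t$ is attainable for $\mathbf A$, then $4096\,t$ is $\mathbf A$-affordable. Hence the mechanism of Theorem 4.4 achieves $f(b-O(\Lambda)\,t)$ for all attainable $t$ simultaneously.*

## 6 Conclusion

Choosing margins after seeing the data costs only a constant factor, and the optimal loss at an LP with stable prices $y$ is $\Theta(\Phi(y))$. We have not determined the local minimax loss where the prices change rapidly, nor whether the factor $\Lambda$ in Theorem 4.4 can be reduced. The constants would need tuning before practical use. Our bounds also do not exploit small $\ell_1$-sensitivity, where the mechanism of [15] can be better.

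## A A linear program that needs adaptive margins

Maximize $x_0$ subject to $x_0+x_i\le b_i^+$ and $x_0-x_i\le b_i^-$ for $i=1,\dots,N$, with nonnegative data. The optimal value is $\min_i\mu_i$, where $\mu_i=(b_i^++b_i^-)/2$. Consider databases on which the $s$-th smallest $\mu_i$ exceeds the smallest by at least $2C(s-1)L/\epsilon$. The order of the $\mu_i$ is private.

Give both constraints of the $s$-th smallest pair the margin $2sL/\epsilon$. This vector is affordable, because $\sum_it_i^{-2}\le\frac{\pi^2}{12}\epsilon^2/L^2$. By Theorem 4.2(a) our loss is at most $2CL/\epsilon$, for every $N$.

Now fix any attainable $t$ in advance, with $\delta\le\epsilon^2/100$. The rows $x_0+x_i$ are independent, so Theorem 5.2 gives some $i$ with $t_i^+=\Omega(\sqrt{NL}/\epsilon)$. When $\mu_i$ is the smallest, $f(b)-f(b-t)=\Omega(\sqrt{NL}/\epsilon)$.

## B Omitted proofs from Section 3 about single-dimensional LPs

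*Proof of Lemma 3.2.* Put $H=h+r\ge2r$, and recall that $r\ge6400$. We have $Z_h=\frac23(H^3-r^3)\ge\frac7{12}H^3$ and $Z_{h+1}-Z_h\le2(H+1)^2$. Hence $0\le\ln(Z_{h+1}/Z_h)\le4/H$. For $|u|\le h$,
$$X(u):=\ln\frac{q_h(u)}{q_{h+1}(u-d)}=\ln\frac{Z_{h+1}}{Z_h}-2\ln\Big(1+\frac{1+|u|-|u-d|}{H-|u|}\Big).$$
Since $1+|u|-|u-d|\in[0,2]$, this is a difference of two numbers in $[0,4/(H-|u|)]$. So $|X|\le4/(H-|u|)\le4/r=1/(4\alpha)$. For $u\sim q_h$ it follows that
$$\mathbb EX^2\le32h/Z_h\le64/h^2 .$$

Next, $1-\mathbb Ee^{-X}$ is the mass of $q_{h+1}(\cdot-d)$ outside $[-h,h]$. That part of its support has length 2, and the density there is at most $(r+2)^2/Z_{h+1}$. Thus $1-\mathbb Ee^{-X}\le4r^2/H^3\le2r/h^2$.

The inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives both $e^{\alpha X}\le1+\alpha X+\alpha^2X^2$ and $X\le1-e^{-X}+X^2$. The integral in the lemma therefore satisfies
$$\mathbb Ee^{\alpha X}\le1+\frac{2\alpha r+128\alpha^2}{h^2}\le1+\frac{r^2}{h^2}.\qquad\square$$

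We also record the usual passage from moments to privacy.

**Lemma B.1.** *Let $P,P'$ have densities $p,p'$, and let $G$ be an event with $\int_Gp^{1+\alpha}p'^{-\alpha}\le e^{192L}$. Then $P(V\cap G)\le e^{\epsilon/2}P'(V)+\delta/2$ for every event $V$.*

*Proof.* By Markov's inequality, $P(G\cap\{p>e^{\epsilon/2}p'\})\le e^{192L-\alpha\epsilon/2}=e^{-8L}\le\delta/2$. On the rest of $G$ we have $p\le e^{\epsilon/2}p'$. □

## C Omitted proofs from Section 4 about multi-dimensional LPs

**Lemma C.1.** *Every nonempty compact convex set has a unique best point. If two such sets coincide in a neighborhood of $z$, and $z$ is best in one, then it is best in the other.*

*Proof.* The function $g$ is convex and 1-Lipschitz in $\ell_\infty$, so its minimizers form a compact convex set. On that set, $f(z+g(z)\mathbf 1)$ is finite, concave and upper semicontinuous. Its maximizers again form a compact convex set, which has a unique lexicographic minimum.

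For the second claim, it suffices to show that if $z'$ is better than $z$, then so is $z^\lambda=(1-\lambda)z+\lambda z'$ for all $\lambda\in(0,1]$. We have $g(z^\lambda)\le g(z)$, and we are done unless equality holds. In that case $g(z')=g(z)=:u$. By concavity $f(z^\lambda+u\mathbf 1)\ge f(z+u\mathbf 1)$, and again we are done unless equality holds. Then $z'$ and $z$ tie in the first two entries of (4). So $z'$ precedes $z$ lexicographically, and so does $z^\lambda$. □

Call an array $\ell$ *ordered* if $\ell_{iJ}<\dots<\ell_{i0}$ for all $i$. For ordered $\ell$ with $z=z(\ell)$, define
$$S(\ell)=\{(i,j):\ j=J\ \text{ or }\ \ell_{i,j+1}\le z_i\}.$$
In row $i$ this set consists of the scales $j_i,\dots,J$ for some $j_i$. The *cost* of a set $B$ of pairs is $\sum_{(i,j)\in B}4^{-j}$. The maps $z(\cdot)$ and $S(\cdot)$ do not involve $b$. They are semialgebraic, so all sets below are measurable.

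**Lemma C.2.** *If ordered arrays $\ell,\ell'$ agree on $S(\ell)$, then $z(\ell')=z(\ell)$ and $S(\ell')=S(\ell)$.*

*Proof.* Let $z=z(\ell)$. Rows with $j_i=0$ are the same in both arrays. If $j_i>0$, then $(i,j_i-1)\notin S(\ell)$, so $\ell_{i,j_i}>z_i$. Both arrays are ordered, so $\ell_{ij}>z_i$ and $\ell'_{ij}>z_i$ for all $j\le j_i$.

Near $z$, the terms of (3) with $j<j_i$ therefore vanish for both arrays, and the upper bound on $z_i$ is slack for both. The two polytopes coincide near $z$, and Lemma C.1 gives $z(\ell')=z$. Each comparison $\ell_{i,j+1}\le z_i$ has the same outcome for $\ell'$, so $S(\ell')=S(\ell)$. □

**Lemma C.3.** *If $b_i-\ell_{ij}\in(\tau_j,2\tau_j)$ for all $i,j$, then $S(\ell)$ has cost at most $192L$.*

*Proof.* The cost is at most $\frac43\sum_i4^{-j_i}$. Suppose $j_i\le J-3$. Then
$$z_i\ge\ell_{i,j_i+1}>b_i-\tau_{j_i+3}/2\qquad\text{and}\qquad\ell_{i,j_i+3}<b_i-\tau_{j_i+3}.$$
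So the term $(i,j_i+3)$ contributes at least $4^{-j_i}/128$ to the sum in (3), and these rows have $\sum4^{-j_i}\le128L$. The remaining rows have $\sum4^{-j_i}\le16m4^{-J}\le16L$. Finally, $\frac43\cdot144=192$. □

**Lemma C.4.** *For every $y\ge0$ there is an affordable $t\le2R\mathbf 1$ with $y^\top t\le2\Phi(y)$.*

*Proof.* We may assume $y\neq0$. Let $\rho_i=y_i^{2/3}/\sum_ly_l^{2/3}$ and
$$t_i=\frac L\epsilon+\frac{\sqrt{2L}}{\epsilon}\max\{\rho_i,1/m\}^{-1/2}\le 2R.$$
Then $\sum_it_i^{-2}\le\frac{\epsilon^2}{2L}\sum_i(\rho_i+1/m)=\epsilon^2/L$. For $y_i>0$ we have $y_i\rho_i^{-1/2}=\rho_i\|y\|_{2/3}$, which gives the bound on $y^\top t$. □

*Proof of Theorem 4.2.* **Privacy.** Fix neighboring inputs $b,b'$ and $k<k_{\max}$. Let $p_{ij}$ be the density of $\ell_{ij}$ given $(b,k)$, and $p'_{ij}$ its density given $(b',k+1)$. By Lemma 3.2,
$$M_{ij}:=\int p_{ij}^{1+\alpha}p_{ij}'^{-\alpha}\le\exp(4^{-j}).$$
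Let $\tilde p_{ij}=p_{ij}^{1+\alpha}p_{ij}'^{-\alpha}/M_{ij}$, a probability density with the same support as $p_{ij}$. The three product laws $P,P',\tilde P$ are concentrated on ordered arrays.

Call $(S(\ell),\ell_{S(\ell)})$ the *transcript*. By Lemma C.2 it determines the output. For a set $B$ of pairs, let $W_B=\{\ell_B:\ell\text{ ordered},\ S(\ell)=B\}$. By Lemma C.2 again, an ordered $\ell$ has $S(\ell)=B$ if and only if $\ell_B\in W_B$. So under $P$ the transcript has density
$$p(B,\ell_B)=\mathbf 1\{\ell_B\in W_B\}\prod_{(i,j)\in B}p_{ij}(\ell_{ij}),$$
and likewise under $P'$ and $\tilde P$. Consequently
$$\sum_B\int p^{1+\alpha}p'^{-\alpha}\,d\ell_B=\sum_B\tilde P[S(\ell)=B]\prod_{(i,j)\in B}M_{ij}\le e^{192L},$$
because Lemma C.3 applies $\tilde P$-almost surely.

Lemma B.1 now gives $\Pr[x\in V\mid b,k]\le e^{\epsilon/2}\Pr[x\in V\mid b',k+1]+\delta/2$. We also have $\pi_k=e^{\epsilon/2}\pi_{k+1}$ and $\pi_{k_{\max}}\le e^{-L}=\delta/2$. Averaging over $k$ yields $\Pr[x\in V\mid b]\le e^\epsilon\Pr[x\in V\mid b']+\delta$.

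**Feasibility and (c).** Since $b^*\le\bar b\le b$, the LP in step 3 is feasible and its solution satisfies $\mathbf Ax\le b$. Also $b_i-\bar b_i\le b_i-\ell_{iJ}<2^{J+1}\tau\le CR$, because $2^J\le\max\{1,2\sqrt{m/L}\}$ and $\tau\le CL/(4\epsilon)$.

**Part (a).** Let $t$ be affordable and put $z_i^\circ=\max\{b_i-Ct_i,\ell_{iJ}\}$. Since $Ct_i\ge2\tau$, we have $\ell_{iJ}\le z_i^\circ\le\ell_{i0}$. Moreover
$$(z_i^\circ-\ell_{ij})_+\le2\tau_j\,\mathbf 1\{Ct_i<2\tau_j\},\qquad\sum_{j:\,2\tau_j>Ct_i}2\cdot4^{-j}\le\frac{32}3\Big(\frac{\tau}{Ct_i}\Big)^2\le\frac{L^2}{\epsilon^2t_i^2}.\tag{5}$$
Summing over $i$ and using (2) shows that $z^\circ\in\mathcal P(\ell)$. If $f(b-Ct)=-\infty$ there is nothing to prove. Otherwise $g(z^\circ)=0$, so $g(z(\ell))=0$ and
$$c^\top x(D)=f(\bar b)\ge f(z(\ell))\ge f(z^\circ)\ge f(b-Ct).$$

**Part (b).** Let $T$ be the compact convex set of affordable $t\le2R\mathbf 1$. By (a),
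$$f(b)-c^\top x(D)\le\inf_{t\in T}\,\sup_{y\in Y}\,\big[f(b)-y^\top b+Cy^\top t\big].$$
For a function that is affine in each argument, on two convex sets of which one is compact, the infimum and supremum commute [18]. Exchange them and apply Lemma C.4. □

*Proof of Corollary 4.3.* Take $t$ from Lemma C.4 for $w$, and let $y\le w$ be optimal for $b-Ct$. Then $f(b)\le y^\top b=f(b-Ct)+Cy^\top t\le c^\top x(D)+2C\Phi(w)$. □

### C.1 Linearly dependent constraints

*Proof of Theorem 4.4.* Write $\operatorname{rk}$ for the rank of a set of rows. For $e\in\mathbb R^m_{\ge0}$ let
$$N(e)=\max_{I\text{ independent}}\sum_{i\in I}e_i=\int_0^\infty\operatorname{rk}\{i:e_i\ge s\}\,ds.\tag{6}$$
The equality holds because, for any ordering of the rows, the greedy independent set contains a basis of every prefix [7]. The function $N$ is convex and nondecreasing.

We change the mechanism in two ways. In (3), we replace each inner sum over $i$ by $N((z-\ell_{\cdot j})_+)$. In step 1, we use Gumbel noise, as in private selection [5]:
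$$\eta_{ij}=\tfrac32\tau_j+\sigma_jG_{ij},\qquad\sigma_j=4\alpha2^j,\qquad\tau_j=2\Lambda\sigma_j .$$
The $G_{ij}$ are independent with distribution function $\exp(-e^{-u})$, conditioned on the event $\mathcal G$ that all $|G_{ij}|<\Lambda$. On $\mathcal G$ we again have $\eta_{ij}\in(\tau_j,2\tau_j)$. Without the conditioning, $\Pr[\mathcal G^c]\le2m(J+1)e^{-\Lambda}=\delta/8$.

**Quality.** Feasibility follows as before. Since $\tau_0\le C\Lambda L/(4\epsilon)$, the bounds (5) hold with $C\Lambda$ in place of $C$. Let $I$ be the greedy independent set for increasing $t_i$. Then
$$N((z^\circ-\ell_{\cdot j})_+)\le2\tau_j\operatorname{rk}\{i:C\Lambda t_i<2\tau_j\}=2\tau_j\,|\{i\in I:C\Lambda t_i<2\tau_j\}|.$$
So we need to sum (5) only over $I$, and the proof of (a) goes through.

For privacy, we first analyze unconditioned noise, with the output $\bot$ if $\mathcal P(\ell)$ is empty.

**The transcript.** Let $z=z(\ell)$, and call $e_{ij}=z_i-\ell_{ij}$ the *excess*. A pair $(i,j)$ with $j<J$ is *hidden* if $e_{ij}<0$ or $a_i\in\operatorname{span}\{a_l:e_{lj}>e_{ij}\}$. Let $S$ be the set of all other pairs, and $S_j=\{i:(i,j)\in S\}$. By downward induction on the excess, a hidden row with $e_{ij}\ge0$ is spanned by rows of $S_j$ with strictly larger excess.

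For hidden $(i,j)$ define
$$\theta_{ij}=z_i-\max\Big(\{0\}\cup\big\{s\ge0:a_i\in\operatorname{span}\{a_l:l\in S_j,\ e_{lj}\ge s\}\big\}\Big),$$
so that $\ell_{ij}>\theta_{ij}$. On $S$ put $\theta_{ij}=\ell_{ij}$.

We claim that any array $\ell'$ with $\ell'=\theta$ on $S$ and $\ell'>\theta$ off $S$ yields the same $z$ and $S$. Under $\ell'$, at the point $z$, each row $i\notin S_j$ either has negative excess or is spanned by rows of $S_j$ with strictly larger excess. Both conditions persist near $z$. There, such rows affect none of the ranks in (6). At scale 0 no row of $S_0$ has positive excess, so hidden rows have $\theta_{i0}=z_i$ and their upper bounds are slack.

Thus $\mathcal P(\ell')$ and $\mathcal P(\ell)$ coincide near $z$, and $z(\ell')=z$ by Lemma C.1. Hidden pairs stay hidden. For $j<J$ and $i\in S_j$, the rows of larger excess under $\ell'$ are spanned by the rows of $S_j$ of larger excess, so $(i,j)$ does not become hidden. This proves the claim.

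If two arrays have the same transcript $(S,\ell_S)$, their entrywise maximum satisfies the hypothesis of the claim for both. So the transcript determines $z$, and hence $\theta$. The arrays with a given transcript are therefore exactly those described in the claim.

**Moments.** We have $\Pr[\ell_{ij}>v]=\exp(-\lambda_{ij}e^{v/\sigma_j})$, where $\lambda_{ij}=e^{-(b_i-3\tau_j/2)/\sigma_j}$. On the set of possible transcripts, which does not depend on $\lambda$, the density is thus
$$p_\lambda=\prod_{(i,j)\in S}\frac{\lambda_{ij}e^{\theta_{ij}/\sigma_j}}{\sigma_j}\cdot\exp\Big(-\sum_{i,j}\lambda_{ij}e^{\theta_{ij}/\sigma_j}\Big).$$
It has total mass at most 1 for every positive array $\lambda$.

A neighboring input has $\lambda'_{ij}=\lambda_{ij}e^{\xi_{ij}}$ with $|\xi_{ij}|\le2^{-j}/(4\alpha)$. Put $\omega_{ij}=\alpha(e^{\xi_{ij}}-1)$, so that $|\omega_{ij}|\le0.3\cdot2^{-j}$. The array $\lambda''=(1+\alpha)\lambda-\alpha\lambda'$ has positive entries $\lambda_{ij}(1-\omega_{ij})$, and
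$$p_\lambda^{1+\alpha}p_{\lambda'}^{-\alpha}=p_{\lambda''}\prod_{(i,j)\in S}\frac{e^{-\alpha\xi_{ij}}}{1-\omega_{ij}} .$$
The logarithm of each factor is at most $-\alpha\xi_{ij}+\omega_{ij}+\omega_{ij}^2\le\alpha\xi_{ij}^2+\omega_{ij}^2\le4^{-j}$. Hence Lemma B.1 applies to the event that $S$ has cost at most $192L$.

**Cost.** We show that this event holds almost surely on $\mathcal G$. Let $u=g(z)$, and let $x$ be optimal for $z+u\mathbf 1$. The point $\max\{\mathbf Ax-u\mathbf 1,\ell_{\cdot J}\}$ is at most $z$, lies in $\mathcal P(\ell)$, and is no worse in the first two entries of (4). So it equals $z$. For $j<J$ and $i\in S_j$ we have $z_i\ge\ell_{ij}>\ell_{iJ}$, and therefore
$$\ell_{ij}=a_i^\top x-(u+e_{ij}).$$

Rows of $S_j$ with distinct excesses are independent, so $u+e_{ij}$ takes at most $\operatorname{rk}S_j$ values on $S_j$. The vector $(\ell_{ij})_{i\in S_j}$ thus lies in a subspace of dimension at most $2\operatorname{rk}S_j$, determined by $S_j$ and a partition of $S_j$. There are finitely many such subspaces and $\ell$ has a density. Hence $|S_j|\le2\operatorname{rk}S_j$ almost surely.

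For $j\le J-2$ and $i\in S_j$, we have $z_i-\ell_{i,j+2}>\tau_{j+2}-2\tau_j=\tau_{j+2}/2$. So scale $j+2$ uses at least $4^{-j}\operatorname{rk}(S_j)/32$ of the budget $L$. The scales $j\le J-2$ therefore cost at most $64L$ in total. The top two scales cost at most $5m4^{-J}\le5L$.

**Conclusion.** Conditioning on $\mathcal G$ changes any probability by at most $\delta/8$. For the actual mechanism we get
$$\Pr[x\in V\mid b]\le e^{\epsilon/2}\big(\Pr[x\in V\mid b']+\tfrac\delta8\big)+\tfrac\delta2+\tfrac\delta8\le e^\epsilon\Pr[x\in V\mid b']+\delta.\qquad\square$$

## D Omitted proofs from Section 5 about lower bounds

*Proof of Theorem 5.1.* Let $\mathcal E$ be the supremum in the statement, and assume $w\ne0$. Write $s=b-\mathbf Ax\ge0$ for the slack. If $y\ge w$ is optimal at $b$, the loss equals $y^\top s\ge w^\top s$.

Let $K=\lfloor L/(4\epsilon)\rfloor$. Since $L\ge\ln200$, we have $K\ge L/(8\epsilon)$. For $b,b'\in\mathcal B$ within distance $K$, applying privacy $K$ times gives
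$$\Pr_b[E]\le e^{L/4}\Pr_{b'}[E]+\delta e^{L/4}/\epsilon\le e^{L/4}\Pr_{b'}[E]+\tfrac1{20}.\tag{7}$$
The event $a_i^\top x>b_i^0-K$ has probability 0 on input $b^0-K\mathbf 1$. So $\mathbb Es_i\ge K/2$ on input $b^0$, as in [15], and
$$\mathcal E\ge K\|w\|_1/2\ge L\|w\|_1/(16\epsilon).\tag{8}$$

Let $\Psi=K\|w\|_{2/3}/(8\sqrt L)$. We show that $\mathcal E\ge\Psi/32$. Since $\Psi/32\ge\sqrt L\|w\|_{2/3}/(2048\epsilon)$, averaging with (8) then proves the theorem. Suppose instead that $\mathcal E<\Psi/32$. By (8), $\Psi>8K\|w\|_1$.

**Choosing coordinates.** For $w_i>0$ define
$$\rho_i=w_i^{2/3}\Big/\sum_lw_l^{2/3},\qquad d_i=8\sqrt{L\rho_i},\qquad t_i=K/d_i .$$
Then $w_it_i=\Psi\rho_i$. Let $I=\{i:\rho_i\ge1/(4m),\ d_i\le1/2\}$.

Indices with $\rho_i<1/(4m)$ have total $\rho$-mass at most $1/4$. Indices with $d_i>1/2$ have $t_i<2K$, so their mass is at most $2K\|w\|_1/\Psi<1/4$. Hence $U:=\sum_{i\in I}d_i^2\ge32L$. For $i\in I$ we also have $16t_i+K\le4K\sqrt{m/L}+K\le R$.

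**The test.** For $i\in I$, independently draw $\theta_i$ uniformly from $[-16t_i,16t_i]$ and a uniform sign $v_i$. Set $\theta_i=v_i=0$ off $I$. Let $\chi$ clip its argument to $[-1,1]$, and define
$$Z=\sum_{i\in I}d_iv_i\,\chi\Big(\frac{a_i^\top x-b_i^0-\theta_i}{t_i}\Big).$$
On input $b^0+\theta$, the signs are independent of $(\theta,x)$. Hoeffding's inequality gives $\Pr[Z>U/4]\le e^{-U/32}\le e^{-L}$. Apply (7) for each fixed $(\theta,v)$ and average. On input $b=b^0+\theta+Kv$ we obtain
$$\Pr[Z>U/4]\le e^{-3L/4}+\tfrac1{20}<0.1.\tag{9}$$

**Accuracy makes $Z$ large.** On this second input, the argument of $\chi$ is $d_iv_i-s_i/t_i$. Condition on $(b,x)$. The signs remain independent, and $v_i$ remains uniform unless $|b_i-b_i^0|>16t_i-K$. Call that exceptional event $E_i$. It has probability $d_i/16$.

Off $E_i$, the $i$-th term has conditional mean
$$\tfrac12d_i\big[\chi(d_i-s_i/t_i)-\chi(-d_i-s_i/t_i)\big].$$
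This is nonnegative, and it equals $d_i^2$ when $s_i\le t_i/2$. So it is at least $d_i^2(1-2s_i/t_i)$. On $E_i$ the term is at least $-d_i\ge d_i^2-2d_i$. Therefore $\mathbb E[Z\mid b,x]\ge U-F$, where
$$F=\sum_{i\in I}\big(2d_i^2s_i/t_i+2d_i\mathbf 1_{E_i}\big)\ge0 .$$

Since $d_i^2/t_i=64Lw_i/\Psi$, we get $\mathbb EF\le128L\,\mathcal E/\Psi+U/8\le4L+U/8\le U/4$. By Markov's inequality, $\mathbb E[Z\mid b,x]\ge U/2$ with probability at least $1/2$. Hoeffding's inequality, applied conditionally, then gives $\Pr[Z>U/4]\ge(1-e^{-L})/2>0.4$. This contradicts (9). □

*Proof of Theorem 5.2.* Let $I$ be a nonempty set of independent rows, let $y\ge0$ be supported on $I$, and put $c=\mathbf A^\top y$. Fix a right inverse $\mathbf A_I^+$ of the submatrix $\mathbf A_I$. Choose $b^0$ to be zero on $I$, and so large elsewhere that $x=\mathbf A_I^+z_I$ satisfies $\mathbf Ax\le z$ for all $z\in\mathcal B\cup(\mathcal B-t)$.

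For these $z$, the vector $y$ is optimal and $f(z)=y^\top z$. Attainability gives a safe mechanism with expected loss at most $y^\top t$ on $\mathcal B$. By Theorem 5.1,
$$y^\top t\ge\Phi(y)/4096 .$$
Taking $I=\{i\}$ gives $4096\,t_i\ge L/\epsilon$. Now take $y_i=t_i^{-3}$ on a general $I$, and let $\Sigma=\sum_{i\in I}t_i^{-2}$. Then $y^\top t=\Sigma$ and $\|y\|_{2/3}=\Sigma^{3/2}$, so $\Sigma\le4096^2\epsilon^2/L$. Thus $4096\,t$ is $\mathbf A$-affordable. □
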